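# NEAR-OPTIMAL CONTINUOUS ORDER QUANTITY $(s,S)$ POLICIES

Claude

*Autonomous unpublished manuscript*

## THE SQUARE-ROOT ALGORITHM

### Abstract

The 45-degrees algorithm of Bázsa and den Iseger (2001) optimizes $(s,S)$ policies by local searches whose number and speed depend on the instance. We determine the worst-case cost of finding a policy within a factor $1+\varepsilon$ of the global optimum. The demand distribution is arbitrary. The cost rate is nonnegative and convex with condition number $\kappa$, where $\kappa=1+\max\{p/h,h/p\}$ for linear holding and backlog costs. Operations are counted in exact real arithmetic, with unit-cost access to the cost rate and its level sets. Apart from a logarithmic initialization, a deterministic algorithm needs $O(\min\{1/\varepsilon,\sqrt{\kappa/\varepsilon}\})$ evaluations of policy costs and cycle lengths, however many local minima there are. If only truncated means of the demand are available, a randomized algorithm needs $\sqrt{\kappa/\varepsilon}$ operations in total, up to logarithmic factors. For $\kappa\ge21$ and small $\varepsilon$, every algorithm needs $\Omega(\min\{1/\varepsilon,\sqrt{\kappa/\varepsilon}\})$ queries in either setting.

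## 1. Introduction

The average cost $C(s,S)$ of an $(s,S)$ policy can have many local minima. For integer demand, the algorithms of Zheng and Federgruen (1991) and Feng and Xiao (2000) overcome this by passing through the integer inventory levels. For continuous demand, Sahin (1982) showed that a local search suffices when costs are linear and the renewal function is concave. Federgruen and Zipkin (1985) treated continuous demand by policy iteration. Approximation schemes are also known for finite horizon lot sizing with discrete demand (Halman, Orlin and Simchi-Levi (2012)).

The closest work is that of Bázsa and den Iseger (2001). For a convex cost rate and a demand with a renewal density, their Theorem 4.6 gives a monotone local search. Their global algorithm calls it at most once per local minimum, and its subroutines converge linearly, with ratios that depend on the instance. This gives no a priori bound on the work needed for a prescribed accuracy. The set of local minima can even be infinite (Remark 4.8).

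In this paper we prove such a bound and show that it is sharp. Let $C^*$ be the optimal cost, $K$ the ordering cost, and $\kappa$ the condition number of the convex cost rate, defined in Section 2. Put
$$\Lambda(\varepsilon):=\min\{1/\varepsilon,\ \sqrt{\kappa/\varepsilon}\}.$$
We seek a policy of cost at most $(1+\varepsilon)C^*$, counting exact real operations as in Section 2. After an initialization of $O(\log(2+K/C^*))$ steps, the following statements hold with absolute constants.

(a) For every demand distribution, $O(\Lambda(\varepsilon))$ policy evaluations suffice.

(b) Policy evaluations can be dispensed with. Given the truncated means of the demand, a randomized algorithm solves the whole problem in $\sqrt{\kappa/\varepsilon}$ operations, up to logarithmic factors. For linear costs, $\sqrt{\kappa/\varepsilon}$ can be replaced by $\Lambda(\varepsilon)$.

(c) For $\kappa\ge21$ and small $\varepsilon$, both settings require $\Omega(\Lambda(\varepsilon))$ queries, even with randomization and linear costs.

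Statements (a) and (b) form Theorem 4.6, and (c) is Theorem 4.7. To our knowledge these are the first matching complexity bounds for the continuous problem.

The method has three ingredients. First, a cost level can be tested by maximizing a difference of two convex functions of $S$. Their total curvature is bounded, however irregular the demand is, so about $n$ adaptively chosen points give an error of order $n^{-2}$. Second, the demand can be replaced at the same accuracy by one with about $n$ values, regardless of how many demands occur in an order cycle. Third, the twice integrated renewal measure of this new demand can be evaluated to the same accuracy in nearly linear time. For this we invert its Laplace transform with a separate random step on each frequency band.

Several tools are borrowed. Testing a cost level with an auxiliary function is the approach of Feng and Xiao (2000). The refinement in Lemma 4.1 is a variant of the sandwich approximation of convex functions (Rote (1992)). Laplace inversion by Poisson summation is classical (Abate and Whitt (1992)). Random dilations are used to control aliasing by Krieg and Novak (2017), and in sparse Fourier algorithms (Hassanieh et al. (2012)). Hiding a small bump is a standard lower bound technique (Novak (1988)); here the bump must be hidden in a renewal measure.

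## 2. The model and the cost of a computation

Individual demands are i.i.d. copies of $Y\ge0$, with distribution $F$ and $\mathbb P(Y=0)<1$. No density or moment is assumed. Let $U=\sum_{k\ge0}F^{*k}$ be the renewal measure, and write $U(x):=U([0,x))$. The normalized ordering cost is $K>0$. The cost rate $c:\mathbb R\to[0,\infty)$ is convex and tends to infinity in both directions. It attains its minimum $c_0$ at $y^*$. As in Bázsa and den Iseger (2001, relation (2.2)), the average cost is
$$C(s,S)=\frac{K+\int_{[0,S-s)}c(S-t)\,U(dt)}{U(S-s)},\qquad s<S.\tag{2.1}$$
Let $C^*:=\inf C(s,S)$. A policy is *$\varepsilon$-optimal* if its cost is at most $(1+\varepsilon)C^*$.

For a level $g>c_0$, write $\{c\le g\}=[a(g),b(g)]$ and $w(g):=b(g)-a(g)$. We say that $c$ has *condition number at most* $\kappa\in[1,\infty]$ if, for every $g>c_0$, it is Lipschitz on $[a(g),b(g)]$ with constant $\kappa g/w(g)$. Every $c$ qualifies with $\kappa=\infty$, and $c(y)=y^2$ qualifies with $\kappa=4$.

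By *linear costs* we mean
$$c(y)=\mathbb E\,[h(y-X)^++p(X-y)^+],\qquad h,p>0,$$
with an integrable lead time demand $X$. Jensen's inequality gives
$$w(g)\le g(1/h+1/p),\tag{2.2}$$
so in this case we can take $\kappa=1+\max\{p/h,h/p\}$.

An algorithm is given $K$, $y^*$ and $\kappa$. It has one of two kinds of access to the demand.

- In the **evaluation model**, a query $(s,S)$ returns $C(s,S)$ and $U(S-s)$.
- In the **demand model**, a query $x>0$ returns $I(x):=\mathbb E\min\{Y,x\}$.

One *operation* is a query, a value of $c$, $a$ or $b$, a uniform random number, or an arithmetic operation, comparison or elementary function on exact real numbers. All implied constants are absolute.

We need two classical renewal estimates.

**Lemma 2.1.** *For $x>0$ and $y\in\mathbb R$,*
$$U([y,y+x))\le U(x),\qquad x\le I(x)U(x)\le2x.$$

*Proof.* For the first inequality, restart the cumulative demand at its first visit to $[y,y+x)$. For the second, observe that $U(x)$ is the expected number of demands needed to reach $x$. This number is unchanged if all demands are truncated at $x$. The truncated sum at that moment lies in $[x,2x)$, and by Wald's identity its mean is $I(x)U(x)$. □

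## 3. Bounds for the optimal cost

For a level $g$, define
$$f_g:=(g-c)^+,\qquad W_g:=f_g*U,\qquad M(g):=\sup_S W_g(S).$$
The function $M$ is convex, being a supremum of convex functions, and it vanishes for $g\le c_0$. For $g>c_0$ we abbreviate $a=a(g)$, $b=b(g)$, $w=w(g)$, and put
$$H:=g-c_0,\qquad u:=U(w),\qquad S_g:=b(c_0+H/2).$$

**Lemma 3.1.** *If $M(g)\le K$, then $C^*\ge g$. For $g>c_0$ the following also hold.*

1. *The supremum $M(g)$ is attained in $[a,b]$.*
2. *If $S\in[a,b]$ and $W_g(S)\ge K$, then $S>a$ and $C(a,S)\le g$.*
3. *$Hu/4\le W_g(S_g)\le M(g)\le Hu$.*
4. *If $\delta>0$ and $M(g)\le K+\delta gu/4$, then $C^*\ge(1-\delta)g$.*

*Proof.* Relation (2.1) gives
$$(C(s,S)-g)\,U(S-s)\ge K-W_g(S),\tag{3.1}$$
with equality if $s=a<S\le b$. Since $W_g(a)=0$, this proves the first assertion and part 2.

The function $W_g$ is continuous and vanishes on $(-\infty,a]$. For $S>b$, subtract demands from $S$ until the position is first at most $b$. As $f_g$ vanishes before that moment, $W_g(S)$ is the mean of $W_g$ at the position reached. This proves part 1. The same argument applies to any continuous nonnegative function vanishing outside $(a,b)$.

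By convexity, the interval $\{f_g\ge H/2\}$ has length at least $w/2$. Its right endpoint is $S_g$. Lemma 2.1 now gives $W_g(S_g)\ge(H/2)U(w/2)\ge Hu/4$, as well as $M(g)\le Hu$.

Part 4 is trivial if $\delta g\ge H$, because $C^*\ge c_0$. Otherwise, convexity of $M$ and part 3 give
$$M(g-\delta g)\le(1-\delta g/H)M(g)\le M(g)-\delta gu/4\le K.\qquad\square$$

In particular $C^*>c_0\ge0$, since $Hu\to0$ as $g\downarrow c_0$.

Let $\bar u:=u$ in the evaluation model and $\bar u:=w/I(w)$ in the demand model. One query determines $\bar u$, and $\max\{1,u/2\}\le\bar u\le u$. Put $B(g):=H\bar u$ for $g>c_0$, and $B(g):=0$ otherwise.

**Lemma 3.2.** *Start with $g=c_0+4K$, and halve $g$ as long as $B(g/2)\ge4K$. This takes $O(\log(2+K/C^*))$ operations, and the final level satisfies*
$$g/16\le C^*\le C(a(g),S_g)\le g.$$

*Proof.* Every level reached has $B(g)\ge4K$, so $C(a(g),S_g)\le g$ by Lemma 3.1. Hence there are at most $\log_2((c_0+4K)/C^*)$ halvings. At the end, $M(g/2)\le2B(g/2)<8K$. Since $M$ is convex and $M(0)=0$, we obtain $M(g/16)<K$. □

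## 4. An algorithm with the optimal worst-case rate

### 4.1. Testing a cost level

Let $g>c_0$ and $0<\delta\le1/2$. A *$\delta$-certificate at level $g$* is a pair $(S,Z)$ with $S\in[a,b]$ and
$$Z\le W_g(S),\qquad M(g)\le Z+\delta gu/4.$$
By Lemma 3.1, a certificate always yields one of two conclusions:
$$Z\ge K\ \Rightarrow\ C(a,S)\le g,\qquad\quad Z<K\ \Rightarrow\ C^*\ge(1-\delta)g.\tag{4.1}$$

In Sections 4.1 and 4.2 we choose the origin and units so that $[a,b]=[0,1]$ and $g=1$, and we drop the subscript $g$. Thus $u=U(1)$ and $0\le f\le1$. The function $f$ vanishes outside $(0,1)$, and it is concave and $\kappa$-Lipschitz on $[0,1]$.

Put $r(y):=y^+$ and $R:=r*U$. If $\kappa<\infty$, then $q:=\kappa r-f$ is convex on $(-\infty,1]$, vanishes on $(-\infty,0]$, and has slopes in $[0,2\kappa]$. With $Q:=q*U$ we obtain
$$W=\kappa R-Q,\qquad R''=U,\qquad Q''([0,1))\le2\kappa u.\tag{4.2}$$
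Both $R$ and $Q$ are convex on $(-\infty,1]$. Second derivatives are understood as measures.

For a function $\psi$ and an interval $J$ with endpoints $x<y$, define
$$d_\psi(J):=\frac{\psi(x)+\psi(y)}2-\psi\Big(\frac{x+y}2\Big).$$
When taking the measure of $J$, we regard it as $[x,y)$. For continuous convex $\psi$,
$$0\le d_\psi(J)=\frac12\int_{(x,y)}\min\{t-x,y-t\}\,\psi''(dt)\le\frac{|J|}4\psi''((x,y)).\tag{4.3}$$

The following subroutine takes an interval $J_0$, a rule $D$ that assigns a number to each interval, and a tolerance $\tau>0$.

**Subroutine: REFINE$(J_0,D,\tau)$**

1. Generation $0$ consists of $J_0$.
2. Bisect each interval $J$ of the current generation with $D(J)>\tau$. Declare the others final.
3. The halves form the next generation. Repeat step 2 until a generation is empty.

**Lemma 4.1.** *Let $\psi$ be continuous and convex on $J_0$, let $\mu$ be a finite measure, and let $V\ge\max\{1,2|J_0|\mu(J_0)/\tau\}$. Suppose that*
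$$d_\psi(J)\le D(J)\le|J|\mu(J)+\tau/2$$
*for all dyadic subintervals of generation at most $\lceil\log_2V\rceil$. Then REFINE reaches no later generation and examines $O(\sqrt V)$ intervals. On every final interval, $\psi$ lies at most $2\tau$ below its chord.*

*Proof.* An interval bisected in generation $j$ has $\mu(J)>2^j\tau/(2|J_0|)$. There are fewer than $V2^{-j}$ such intervals, and at most $2^j$. This bounds the depth, and $\sum_j\min\{2^j,V2^{-j}\}=O(\sqrt V)$. The difference between the chord and $\psi$ is concave and nonnegative, so its maximum is at most twice its midpoint value. □

**Proposition 4.2.** *In the evaluation model, a $\delta$-certificate can be found deterministically in $O(\Lambda(\delta))$ operations.*

*Proof.* By equality in (3.1), one query gives $W(S)$ and $U(S)$ for $S\in(0,1]$. We describe two methods and use the cheaper one.

For the first, let $m=\lceil4/\delta\rceil$, $x_0=y^*$, and $x_k=b(c_0+kH/m)$ for $1\le k\le m$. The function $W$ is nondecreasing on $(-\infty,y^*]$, because $f$ is. If $x_{k-1}\le S\le x_k$ and $t\ge0$, convexity gives
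$$c(x_k-t)-c(S-t)\le c(x_k)-c(S)\le1/m.$$
Thus $f(x_k-t)\ge f(S-t)-1/m$. Integration over $[0,S)$ yields $W(x_k)\ge W(S)-\delta u/4$. The best $x_k$, together with its value of $W$, is a certificate.

For the second, run REFINE on $[0,1]$ with $\tau=\delta u/8$ and
$$D(J):=\tfrac14\kappa|J|U(J)-d_W(J)=d_Q(J)+\kappa\big(\tfrac14|J|U(J)-d_R(J)\big).$$
The first expression takes $O(1)$ queries. By (4.2) and (4.3), Lemma 4.1 applies with $\psi=Q$, $\mu=(Q''+\kappa U)/4$ and $V=12\kappa/\delta$. On a final interval, $\kappa R$ lies below its chord, so $W$ lies at most $2\tau$ above its own chord. The best of the $O(\sqrt{\kappa/\delta})$ endpoints therefore gives a certificate. □

### 4.2. Testing a cost level without policy evaluations

In the demand model the renewal measure is unknown. We first replace $F$ by a distribution with few atoms.

**Lemma 4.3.** *Let $0<\tau\le1/2$. In $O(\tau^{-1/2}\log(1/\tau))$ operations one can construct a distribution $\tilde F$ on $[0,1]$, with at most that many atoms, whose renewal measure $\tilde U$ satisfies*
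$$\tilde U(1)\le2u,\qquad|\tilde R-R|\le12\tau u\ \text{ on }(-\infty,1],$$
*where $\tilde R:=r*\tilde U$.*

*Proof.* Let $k=\lceil\log_2(1/\tau)\rceil$ and $x_1=2^{-k}$. The function $I$ is concave and nondecreasing, with $I(0)=0$. Hence $xI'(x+)\le I(1)$ for $0<x\le1$.

On each block $[2^{-i},2^{1-i}]$, $1\le i\le k$, run REFINE with $D=d_{-I}$ and tolerance $\tau I(1)$. Lemma 4.1 applies with $\mu=-I''/4$ on the interior of the block and $V=1/\tau$. Thus each block receives $O(\tau^{-1/2})$ nodes.

Let $\tilde I$ interpolate $I$ linearly at $0$ and at these nodes, and be constant beyond $1$. It is concave with slopes in $[0,1]$. The relation $\mathbb P(\tilde Y>x)=\tilde I'(x+)$ therefore defines a distribution $\tilde F$ on $0$ and the nodes, with truncated mean function $\tilde I$. Lemma 2.1 gives $\tilde U(1)\le2/I(1)\le2u$.

Put $\Delta:=I-\tilde I$ on $[0,\infty)$ and $\Delta:=0$ elsewhere. On $[0,1]$,
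$$0\le\Delta\le2\tau I(1)+I(x_1)\mathbf 1_{(0,x_1)}.$$
We have $\tilde U-U=\tilde U*U*(\tilde F-F)$, and $(r*F)(x)=x-I(x)$ for $x\ge0$. Consequently
$$\tilde R-R=\tilde U*U*\Delta.$$
For $x\le1$, Lemma 2.1 gives
$$0\le(U*\Delta)(x)\le2\tau I(1)u+I(x_1)U(x_1)\le4\tau+2x_1\le6\tau.$$
Since $U*\Delta$ vanishes on $(-\infty,0]$, convolution with $\tilde U$ gives the bound $6\tau\tilde U(1)\le12\tau u$. □

Although $\tilde F$ has few atoms, $\tilde U$ can have very many, so we work with transforms. Let $\lambda$ be a finite measure on $[0,1]$ with total mass $\|\lambda\|$. Put
$$G:=\lambda*\tilde R,\qquad\Phi(x):=e^{-x}G(x).$$
Writing $\mathcal L$ for the Laplace–Stieltjes transform, we have
$$\hat\Phi(\omega):=\int e^{-i\omega x}\Phi(x)\,dx=\frac{\mathcal L\lambda(1+i\omega)}{(1+i\omega)^2\,\big(1-\mathcal L\tilde F(1+i\omega)\big)}.\tag{4.4}$$

Fix an even, piecewise polynomial $C^3$ function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $n\ge2$ be a power of two, and define
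$$\chi_0(\omega):=\chi(\omega/n),\qquad L_0:=2+3\ln n,$$
$$\chi_j(\omega):=\chi\Big(\frac{\omega}{2^jn}\Big)-\chi\Big(\frac{\omega}{2^{j-1}n}\Big),\qquad L_j:=2^{-j},\qquad1\le j\le\log_2n.$$
Draw $P_j$ uniformly from $[L_j,2L_j]$. Our estimate of $G$ is
$$T(x):=e^x\sum_{j=0}^{\log_2n}\frac1{P_j}\sum_{m\in\mathbb Z}(\chi_j\hat\Phi)\Big(\frac{2\pi m}{P_j}\Big)e^{2\pi imx/P_j}.\tag{4.5}$$
Although (4.5) reaches frequencies of order $n^2$, the inner sum has only $O(n)$ nonzero terms for $j\ge1$, and $O(n\log n)$ for $j=0$.

**Lemma 4.4.** *For every $x\in[0,1]$,*
$$\mathbb E|T(x)-G(x)|=O(\|\lambda\|u/n^2).$$
*If $\lambda$ and $\tilde F$ consist of $O(n\log n)$ atoms, the coefficients of $T$ can be computed in $O(n\log^4n)$ operations. After that, $T$ can be evaluated at any $O(n)$ points in $O(n\log^3n)$ operations.*

*Proof.* By linearity we may assume $\|\lambda\|u=1$. Write $\Phi=k*\nu$, where $k(y)=y^+e^{-y}$ and $\nu(dt)=e^{-t}(\lambda*\tilde U)(dt)$. Lemma 2.1 and $\tilde U(1)\le2u$ give
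$$\|\nu\|\le4,\qquad0\le\Phi(y)\le2y(y+1)e^{-y}\quad(y\ge0).\tag{4.6}$$
Also $\Phi(y)=0$ for $y<0$.

Let $\Phi_j$ have Fourier transform $\chi_j\hat\Phi$. Since $\sum_j\chi_j(\omega)=\chi(\omega/n^2)$,
$$\Big|\Phi(x)-\sum_j\Phi_j(x)\Big|\le\frac1{2\pi}\int_{|\omega|\ge n^2}\frac{4\,d\omega}{1+\omega^2}=O(n^{-2}).$$

Each $\chi_j\hat\Phi$ is $C^3$ with compact support, so Poisson summation applies. It shows that the $j$th term of $e^{-x}T(x)$ equals $\sum_m\Phi_j(x+mP_j)$. We claim that
$$\mathbb E\sum_{m\ne0}|\Phi_j(x+mP_j)|\le\frac2{L_j}\int_{|y|\ge L_j}|\Phi_j(x+y)|\,dy.\tag{4.7}$$
Indeed, for $m\ge1$ the variable $mP_j$ has density $1/(mL_j)$ on $[mL_j,2mL_j]$. For any $z>0$, the sum of $1/m$ over the integers $m\in[z/2,z]$ is at most $2$. Negative $m$ are treated in the same way.

Let $j\ge1$ and $N=2^jn$. Then $\Phi_j=k_j*\nu$, where
$$\hat k_j(N\xi)=N^{-2}\,\frac{\chi(\xi)-\chi(2\xi)}{(N^{-1}+i\xi)^2}.$$
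The fraction is supported in $1/2\le|\xi|\le2$. It is bounded, together with its first two derivatives, uniformly in $N$. Its inverse Fourier transform is therefore $O((1+y^2)^{-1})$. A dilation of the frequency variable preserves the $L^1$ norm of the inverse transform, so $\|k_j\|_1=O(N^{-2})$. The right side of (4.7) is thus $O(2^jN^{-2})=O(2^{-j}n^{-2})$. These bounds sum to $O(n^{-2})$.

The function $\Phi_0$ is the convolution of $\Phi$ with $n\check\chi(n\,\cdot)$, where the inverse transform $\check\chi(y)$ is $O((1+|y|)^{-3})$. If $|y|\ge L_0$, then $|x+y|\ge1+3\ln n$. By (4.6), the integral in (4.7) for $j=0$ is therefore at most
$$\|\check\chi\|_1\int_{3\ln n}^\infty\Phi(y)\,dy+\|\Phi\|_1\int_{|y|\ge n}|\check\chi(y)|\,dy=O(n^{-2}).$$
Since $e^x\le e$, the error bound follows.

For the operation count we use standard polynomial arithmetic over $\mathbb C$ (von zur Gathen and Gerhard (2013, Chapters 8–10)). Multiplication of polynomials of degree $d$, and division of power series to order $d$, take $O(d\log d)$ operations. Evaluation of a polynomial of degree $d$ at $d$ points takes $O(d\log^2d)$ operations.

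For fixed $j$, the required values of $\mathcal L\lambda$ and $\mathcal L\tilde F$ in (4.4) have the form $\sum_lv_lz_l^m$. There are $d=O(n\log n)$ summands, and $|m|\le d$. For $m\ge0$ these values are the Taylor coefficients of $\sum_lv_l/(1-z_l\xi)$. Adding the fractions along a balanced binary tree and dividing once costs $O(d\log^2d)$. Negative $m$ follow by conjugation. All bands together cost $O(n\log^4n)$.

Finally, evaluating $T$ amounts to evaluating one polynomial of degree $O(n\log n)$ and $\log_2n$ polynomials of degree $O(n)$. At $O(n)$ points this costs $O(n\log^3n)$. □

**Proposition 4.5.** *Let $\kappa<\infty$ and $0<\beta\le1/2$. In the demand model one can compute a pair that is a $\delta$-certificate with probability at least $1-\beta$, using $O(n\log^4n\,\log(n/\beta))$ operations, where $n=O(\sqrt{\kappa/\delta})$. For linear costs one can take $n=O(\Lambda(\delta))$.*

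*Proof.* Put $\eta:=\delta\bar u/100$, so that $\delta u/200\le\eta\le\delta u/100$. We estimate $Q$ on $[0,1]$ in three steps.

First, apply REFINE to $q$, with $D=d_q$ and tolerance $\delta/1200$. By Lemma 4.1, the resulting linear interpolant $\tilde q$ has $O(\sqrt{\kappa/\delta})$ pieces and satisfies $|\tilde q-q|\le\delta/600$. On $(-\infty,1]$ we can write $\tilde q=\lambda*r$, where $\lambda$ is an atomic measure on $[0,1)$ with $\|\lambda\|\le2\kappa$. Then $|Q-\lambda*R|\le\eta/3$ on $[0,1]$.

Second, apply Lemma 4.3 with $\tau=\delta/(14400\kappa)$. This gives $|\lambda*R-\lambda*\tilde R|\le24\kappa\tau u\le\eta/3$ on $[0,1]$.

Third, let $n$ be the least power of two above a sufficiently large absolute multiple of $\sqrt{\kappa/\delta}$. Both $\lambda$ and $\tilde F$ have $O(n\log n)$ atoms. By Lemma 4.4 and Markov's inequality, at each fixed point $T$ is within $\eta/3$ of $\lambda*\tilde R$ with probability at least $3/4$.

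The last two steps also estimate $\kappa R$, when $\lambda$ is replaced by a mass $\kappa$ at $0$. Let $Q^\circ$ and $\kappa R^\circ$ be the pointwise medians of $O(\log(n/\beta))$ independent copies of the respective estimates.

Put $V=25\kappa/\delta$. The dyadic intervals of generation at most $\lceil\log_2V\rceil$ have $O(n^2)$ endpoints and midpoints. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,
$$|Q^\circ-Q|\le\eta\quad\text{and}\quad|\kappa R^\circ-\kappa R|\le\eta\quad\text{at all these points}.\tag{4.8}$$
We may therefore choose adaptively which of them to evaluate.

Run REFINE on $[0,1]$ with $D(J)=d_{Q^\circ}(J)+2\eta$ and tolerance $8\eta$. Under (4.8),
$$d_Q(J)\le D(J)\le|J|Q''(J)/4+4\eta,$$
so Lemma 4.1 applies with this $V$. If its bounds on depth or size are exceeded, we stop and return $(0,0)$. Otherwise let $S$ maximize $W^\circ:=\kappa R^\circ-Q^\circ$ over the endpoints of the final intervals, and put $Z:=W^\circ(S)-2\eta$. Under (4.8), $W$ lies at most $16\eta$ above its chord on each final interval. Hence
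$$Z\le W(S),\qquad\sup W\le Z+20\eta\le Z+\delta u/5.\tag{4.9}$$
There are $O(\log n)$ generations, each requiring $O(n)$ evaluation points. Lemma 4.4 gives the operation count.

It remains to treat linear costs with $\kappa>40/\delta$. Put $\sigma=\delta/40$, and suppose first that $h\le p$. By (2.2), in our units $f(y+\sigma)\ge f(y)-2\sigma$. Define
$$f^\sharp(y):=\min\{f(y),\,y^+/\sigma\}.$$
This function vanishes outside $(0,1)$ and is concave and $(40/\delta)$-Lipschitz on $[0,1]$. These are the only properties of $f$ used above. For $y\ge0$ we have $f^\sharp(y+\sigma)=f(y+\sigma)$, and so
$$f^\sharp*U\le W,\qquad\sup(f^\sharp*U)\ge\sup W-\delta u/20.$$
Apply the construction to $f^\sharp$, with $40/\delta$ in place of $\kappa$. Since $1/5+1/20=1/4$, relation (4.9) yields a $\delta$-certificate for $f$, with $n=O(1/\delta)$. If $h>p$, use $f^\sharp(y)=\min\{f(y),(1-y)^+/\sigma\}$ and shift by $-\sigma$. □

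### 4.3. The algorithm

We return to the original units. The algorithm keeps bounds $g_-\le C^*\le g_+$ and a policy of cost at most $g_+$. It asks for an accurate certificate only when the two bounds are close.

**The square-root algorithm:**

1. Compute $g$ as in Lemma 3.2. Set $g_-:=g/16$ and $g_+:=g$, and store the policy $(a(g),S_g)$.
2. **While** $g_+>(1+\varepsilon)g_-$, do the following.
   - Set $d:=g_+-g_-$, $g:=g_-+2d/3$ and $\delta:=d/(3g)$.
   - If $g>c_0$, compute a $\delta$-certificate $(S,Z)$ at level $g$. Otherwise set $Z:=0$.
   - If $Z\ge K$, set $g_+:=g$ and store $(a(g),S)$. Otherwise set $g_-:=(1-\delta)g$.
3. Return the last stored policy.

**Theorem 4.6.** *Consider the model of Section 2, with any demand distribution and a convex cost rate of condition number at most $\kappa$. Let $0<\varepsilon,\beta\le1/2$.*

*(i) In the evaluation model the algorithm is deterministic and returns an $\varepsilon$-optimal policy in*
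$$O\big(\min\{1/\varepsilon,\sqrt{\kappa/\varepsilon}\}+\log(2+K/C^*)\big)$$
*operations. The value $\kappa=\infty$ is allowed.*

*(ii) In the demand model, with $\kappa<\infty$, it returns an $\varepsilon$-optimal policy with probability at least $1-\beta$ in*
$$O\big(n\log^4n\,\log(n/\beta)+\log(2+K/C^*)\big)$$
*operations, where $n=\sqrt{\kappa/\varepsilon}$. For linear costs this holds with $n=\min\{1/\varepsilon,\sqrt{\kappa/\varepsilon}\}$.*

*Proof.* Suppose that all certificates are correct. By Lemma 3.2 and (4.1), $g_-\le C^*$ throughout, and the stored policy costs at most $g_+$. The returned policy is therefore $\varepsilon$-optimal.

Let $g_0$ be the initial lower bound. Every iteration has $g\le16g_0$, $d>\varepsilon g_0$ and $\delta\le1/2$. Either outcome multiplies $d$ by $2/3$. Thus there are at most $k:=\lceil\log_{3/2}(15/\varepsilon)\rceil$ iterations. Moreover, $i$ iterations before the last one,
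$$\delta\ge(3/2)^i\varepsilon/48.$$
It follows that $\sum\delta^{-1}=O(\varepsilon^{-1})$ and $\sum\delta^{-1/2}=O(\varepsilon^{-1/2})$, where the sums run over all iterations. These bounds do not depend on the correctness of the certificates.

Part (i) now follows from Proposition 4.2. For part (ii), use Proposition 4.5 with fresh random numbers and failure probability $\beta/k$ in each iteration, and note that $k=O(\log n)$. □

#### 4.3.1. Comparison with the 45-degrees algorithm

Both methods use the marginal cost relation between the reorder point and the cost level, here in the form $c(a(g))=g$. Bázsa and den Iseger move from one local minimum to a better one. The present algorithm bounds the possible improvement on whole intervals, so it needs neither a renewal density nor finitely many local minima. It also maintains a lower bound on $C^*$, and part (ii) includes the work of computing renewal quantities.

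Theorem 4.6 is a worst-case result. On a fixed smooth instance with nondegenerate minima, a linearly convergent local search can be faster as $\varepsilon\to0$. We have not optimized constants or analyzed rounding errors.

#### 4.3.2. The best possible speed of convergence

For the lower bound we allow more informative queries. In the evaluation model a query may also return the renewal density at $S-s$ and the derivative of $t\mapsto C(s+t,S+t)$ at $0$, which the 45-degrees algorithm uses. In the demand model it may also return the distribution function and density at $x$.

**Theorem 4.7.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $21\le\kappa\le\infty$ and $0<\varepsilon\le\varepsilon_0$. In either model, suppose that an algorithm returns an $\varepsilon$-optimal policy with probability at least $2/3$ on every instance with linear costs, condition number at most $\kappa$, and a demand with bounded density and finite mean. Then it makes $\Omega(\Lambda(\varepsilon))$ queries in the worst case.*

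*Proof.* Let $\theta\in(0,1]$ be a small absolute constant, fixed in Step 2, and take $\varepsilon\le\theta/80$. Put
$$\alpha:=\max\Big\{\frac1{\kappa-1},\frac{4\varepsilon}\theta\Big\}\le\frac1{20},\qquad\ell:=\sqrt{4\alpha\varepsilon/\theta}\le\alpha.$$
The cost rate $c(y)=\max\{y,-y/\alpha\}$ has condition number at most $1+1/\alpha\le\kappa$. We work at level $g=1$, where $[a,b]=[-\alpha,1]$ and
$$W(S)=\alpha^{-1}R(S+\alpha)-(1+\alpha^{-1})R(S),\qquad S\le1.\tag{4.10}$$

*Step 1: a flat optimum.* Let $\rho=\ln(1+\alpha)/\alpha\in(0.975,1)$, and let $F$ have the density
$$\varphi(t)=\begin{cases}0,&t<0.6,\\70,&0.6\le t<0.61,\\1.7\rho\,e^{\rho(t-0.61)},&0.61\le t<0.71,\\b_0t^{-3},&t\ge0.71.\end{cases}$$
Normalization gives $b_0\in(0.12,0.13)$, so the last piece is below $1$. For $0<x\le1.2$ we have $U(x)=1+\int_0^x\varphi$. By (4.10), on $(0,1)$,
$$W'=v-U,\qquad v(S):=\frac1\alpha\int_S^{S+\alpha}\varphi.$$
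We consider four ranges.

- On $(0,0.6]$ we have $U=1$, and $v$ is nondecreasing. Thus $W$ is convex.
- On $[0.61,0.71-\alpha]$ we have $U(S)=1.7e^{\rho(S-0.61)}$ and $v=U(e^{\rho\alpha}-1)/\alpha=U$. Thus $W$ is constant.
- On $[0.6,0.61]$ the function $v-U$ is nonincreasing and ends at $0$. Thus $W$ is nondecreasing.
- On $[0.71-\alpha,1]$ we have $v\le U$. Up to $0.71$ this holds because the tail of $\varphi$ lies below the continuation of the exponential piece. Beyond $0.71$ it holds because $v<1$.

Moreover $W\le1$ on $(-\infty,0]$, while $W(0.61)\ge0.39+0.7\cdot0.99>1$. Choose $K:=W(0.61)$. Then $W\le K$ everywhere, with equality on $[0.61,0.66]$.

*Step 2: local perturbations.* Choose $m=\lfloor0.05/\ell\rfloor=\Omega(\Lambda(\varepsilon))$ disjoint open intervals of length $\ell$ in $[0.61,0.66]$. For one of them, $J=(x_J,x_J+\ell)$, define
$$\zeta(x_J+\ell z):=64\,\theta\ell^2z^3(1-z)^3\quad(0\le z\le1),$$
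and $\zeta:=0$ outside $J$. Let $\nu$ be the signed measure with density $-\zeta''$. This density is $O(\theta)$, it integrates affine functions to zero, and $r*\nu=-\zeta$.

In the demand model take $F_J:=F+\nu$. In the evaluation model put $\Gamma:=\delta_0-F$, where $\delta_0$ is the unit mass at $0$, and take
$$F_J:=F+\sum_{k\ge1}(-1)^{k-1}\,\Gamma^{*(k+1)}*\nu^{*k}.\tag{4.11}$$

We check that these are probability distributions. For densities on $[0,\infty)$ use the norm $\|\psi\|_*=\operatorname{ess\,sup}_t(1+t)^3|\psi(t)|$. Splitting a convolution integral at $t/2$ gives
$$\|\psi_1*\psi_2\|_*\le8\|\psi_1\|_*\|\psi_2\|_*.$$
The $k$th term of (4.11) therefore has norm at most $(1+8\|\varphi\|_*)^{k+1}8^{k-1}\|\nu\|_*^k$. Here $\|\varphi\|_*=O(1)$ and $\|\nu\|_*=O(\theta)$.

Fix $\theta$ so small that the series converges and $\|F_J-F\|_*\le0.1$ in both models. All perturbation terms have total mass zero and are supported in $[0.6,\infty)$, where $(1+t)^3\varphi(t)>0.12$. Thus $F_J$ is a probability distribution on $[0.6,\infty)$, with bounded density and finite mean.

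Relation (4.11) gives $(\delta_0-F_J)*(U+\nu)=\delta_0$. In the evaluation model the renewal measure of $F_J$ is therefore $U_J=U+\nu$. In the demand model the same identity holds on $[0,1.2)$. In both cases (4.10) yields
$$W_J(S)=W(S)+(1+\alpha^{-1})\zeta(S)-\alpha^{-1}\zeta(S+\alpha),\qquad S\le1.\tag{4.12}$$

*Step 3: an $\varepsilon$-optimal policy must have $S\in J$.* Since $\ell\le\alpha$, relation (4.12) and Lemma 3.1 show that $W_J$ attains its maximum $K+4(1+\alpha)\varepsilon$ at the midpoint $S_J$ of $J$. Also $U_J(S_J+\alpha)\le2$. By equality in (3.1), the policy $(-\alpha,S_J)$ costs at most $1-2\varepsilon$. Every $\varepsilon$-optimal policy therefore costs less than $1$.

A policy $(s,S)$ of cost less than $1$ satisfies
$$K<\int_{[0,S-s)}(1-c(S-t))\,U_J(dt)\le W_J(S)-(S-1)^+,\tag{4.13}$$
where the last term comes from the unit atom of $U_J$ at $0$. We show that this fails for $S\notin J$.

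- If $S\le1$ and $S\notin J$, then $W_J(S)\le K$ by (4.12).
- If $1<S\le1.2$, one demand takes the position to at most $0.6$. Then $W_J(S)$ is an average of values not exceeding $K$.
- If $S>1.2$, the right side of (4.13) is at most $K+4.2\varepsilon-0.2<K$.

*Step 4: locating $J$.* In the demand model $I_J=I+\zeta$, so a query outside $J$ has the same answer for $F_J$ as for $F$.

In the evaluation model, suppose that $S\notin J$ and $S-s\notin J$. Then $[0,S-s)$ contains all of $J$ or none of it, and $c(S-\cdot)$ is affine on $J$. The integrals of $1$, $c(S-\cdot)$ and $c'(S-\cdot)$ against $\nu$ over $[0,S-s)$ all vanish. The renewal density at $S-s$ is also unchanged. Again the answer is the same as for $F$.

Suppose that the algorithm makes at most $k$ queries. Fix its random choices and run it with the answers for $F$. Its queries and its output meet at most $2k+1$ of the $m$ intervals. For every other $J$, the run on $F_J$ is identical, and it fails by Step 3. Averaging over a uniformly chosen $J$ and the random choices gives $(2k+1)/m\ge2/3$. For $\varepsilon_0$ small enough we have $m\ge3$, and hence $k\ge m/6=\Omega(\Lambda(\varepsilon))$. □

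**Remark 4.8.** In the instance of Step 1, every policy $(-\alpha,S)$ with $0.61\le S\le0.66$ is optimal, with cost $1$. A convex cost rate and a renewal density therefore do not ensure that the number of local minima is finite.
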